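# On the Hessian weight in the generalized central paths for linearly constrained convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized central paths of Qian, Liao, Sun, and Zhu solve an ordinary differential equation in which the Hessian of the objective is multiplied by the time $t$. We ask which continuous positive weights $w(t)$ can replace this factor so that the paths still converge to an optimal solution of every smooth, solvable, linearly constrained convex program. Let $\Phi(t)=\int_{t_0}^t(1/\tau-1/w(\tau))\,d\tau$.

(i) It is necessary that $\Phi$ be bounded above. Otherwise there are $C^\infty$ counterexamples on every feasible region of dimension at least two, for every interior starting point. The condition is also sufficient if $w\in C^1$ and $w(t)-t$ is eventually monotone.

(ii) If $w$ is comparable to $t$ and $\Phi$ is bounded, but $w$ may oscillate, the exact condition is an integral inequality of Young type against functions of finite quadratic variation and finite energy. This result is for objectives with locally Lipschitz gradients. When sign constraints are present, it concerns bounded paths whose constrained components never grow by more than a fixed factor.

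(iii) For arbitrary continuous $w\ge t$, boundedness of $\Phi$ is necessary and sufficient when there are no sign constraints. An example with the entropy scaling shows that it is not sufficient when there are.

**Key words.** generalized central path, convex programming, interior point method, regularized Newton flow, quadratic variation

**AMS subject classifications.** 90C25, 90C51, 37N40, 26A45

## 1. Introduction

This paper concerns the convex program

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x_i\ge0,\ i=1,\dots,k,\tag{P}$$

where $x\in\mathbb R^n$ and $A\in\mathbb R^{m\times n}$ has rank $m$. We allow $k=0$ and $m=0$. Let $\mathbb R^n_{k+}$ be the set defined by the sign constraints, $\mathcal P^+$ the feasible region, and $\mathcal P^{++}$ the set of feasible points with $x_1,\dots,x_k>0$.

For $k=n$, the logarithmic central path converges under strict complementarity (McLinden [9]) or when $f$ is analytic (Monteiro and Zhou [10]). Gilbert, Gonzaga, and Karas [5] found $C^\infty$ instances of (P) in which it has no limit. Iusem, Svaiter, and da Cruz Neto [7] gave conditions on a general barrier that ensure convergence. Qian, Liao, Sun, and Zhu [11] then introduced the generalized central paths. These are the solutions, for $w(t)=t$, of the ordinary differential equation (ODE) system

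$$\frac{dx}{dt}=-\big[\gamma_1I_n+w(t)\,DP_{AD}D\nabla^2f(x)\big]^{-1}DP_{AD}D\nabla f(x),\qquad x(t_0)=x^0\in\mathcal P^{++}.\tag{1}$$

Here $\gamma_1>0$, $\frac12\le\gamma_2<1$, $t_0>0$, and

$$D=\operatorname{diag}(x_1^{\gamma_2},\dots,x_k^{\gamma_2},1,\dots,1),\qquad P_{AD}=I_n-DA^T(AD^2A^T)^{-1}AD.$$

They proved that each such path converges to an optimal solution whenever one exists.

The factor $t$ comes from differentiating the optimality conditions of a barrier problem. The ODE system, however, makes sense for every *weight*, that is, every continuous $w:[t_0,\infty)\to(0,\infty)$. A small weight makes (1) resemble a first-order affine scaling flow, and a large weight brings it closer to Newton's method. We ask which weights preserve the theorem of [11].

Fix $\gamma_1,\gamma_2,t_0$. We call $w$ *admissible* if, for every problem (P) satisfying Assumptions 1 and 2 below and every $x^0\in\mathcal P^{++}$, the solution of (1) exists on $[t_0,\infty)$ and converges to an optimal solution. Our answers use the functions

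$$\sigma(t)=t_0\exp\int_{t_0}^t\frac{d\tau}{w(\tau)},\qquad \Phi(t)=\ln\frac t{\sigma(t)}=\int_{t_0}^t\Big(\frac1\tau-\frac1{w(\tau)}\Big)d\tau,\qquad a=\frac w\sigma=\frac1{\sigma'}.\tag{2}$$

For $w=t$ we have $\sigma=t$, $\Phi=0$, and $a=1$.

First, every admissible weight has $\sup\Phi<\infty$, and the converse holds if $w\in C^1$ and $w-t$ is eventually monotone (Theorem 8). So the choice made in [11] is at the edge of what is possible. The weights $1.001\,t$ and $t+t/\ln t$ fail, while $t+t/\ln^2t$ is admissible.

Second, we determine how much a weight at this edge may oscillate. Call $w$ *critical* if $a$ lies between two positive constants. Equivalently, $w/t$ lies between two positive constants and $\Phi$ is bounded. Regard $a$ as a function of $s=\ln\sigma\in[s_0,\infty)$, and let a dot denote $d/ds$. For a Lipschitz function $\xi$ on an interval $J$, put

$$[\xi]_J^2=\sup_{r_0<\dots<r_l\text{ in }J}\ \sum_i|\xi(r_{i+1})-\xi(r_i)|^2,\qquad \|\xi\|_J^2=[\xi]_J^2+\int_J|\dot\xi|^2ds.$$

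The condition is that, for some constant $M$,

$$\Big|\int_Ja\,\dot\xi\,ds\Big|\le M\|\xi\|_J\quad\text{for all compact intervals }J\subset[s_0,\infty)\text{ and all Lipschitz }\xi:J\to\mathbb R.\tag{U}$$

If a critical weight satisfies (U), then all paths converge when $k=0$. For $k>0$, so do all bounded paths whose constrained components never grow by more than a fixed factor (Theorem 10). If (U) fails, there is a convex function on the plane, with Lipschitz gradient, for which a bounded path winds forever (Theorem 13).

Third, for $k=0$ and any continuous $w\ge t$, all paths converge to optimal solutions exactly when $\Phi$ is bounded (Theorem 14). With sign constraints and $\gamma_2=\frac12$, raising $w$ above $t$ on a set of finite measure can already destroy optimality (Theorem 15).

Apart from [11], the closest work is that of Attouch and Svaiter [2]. When $k=m=0$, the system (1) in the time $s$ is their regularized Newton dynamic

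$$\lambda(s)\dot x+\tfrac d{ds}\nabla f(x)+\nabla f(x)=0,\qquad \lambda(s)=\gamma_1e^{-s}/a(s).$$

They prove convergence when $\lambda$ does not decay too quickly, with $e^{-s}$ as the borderline rate. Their conditions bound $\dot\lambda/\lambda=-w'$ from below. Attouch and Baillon [1] study when this convergence is strong in Hilbert space. Bolte and Pauwels [4] construct planar convex functions, of any finite order of smoothness, for which the unregularized Newton flow ($\lambda=0$) has no limit.

For the dynamic of [2], Theorem 7 gives a planar $C^\infty$ counterexample for every continuous positive $\lambda=o(e^{-s})$. Theorems 10 and 13 give a necessary and sufficient condition for every continuous $\lambda$ comparable to $e^{-s}$. Inequalities like (U) go back to Young [12]. Without the energy term, (U) is the duality that underlies the space $U^2$ of Koch and Tataru [8, 6], although we do not use that theory.

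Throughout, $|\cdot|$ is the Euclidean norm, $\hat g=g/|g|$, and a prime denotes $d/dt$. We write $L=\ker A$ and let $\Pi$ be the orthogonal projection onto $L$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

Section 2 extends the potential function of [11] to other weights. Section 3 treats large weights and section 4 treats oscillating ones. Section 5 examines the effect of the sign constraints, and section 6 concludes.

## 2. Properties of the weighted paths

We work under the hypotheses of [11], except in section 4, where the second is weakened.

**Assumption 1.** $\mathcal P^{++}\neq\emptyset$, and (P) has an optimal solution. The optimal value is denoted by $f^*$.

**Assumption 2.** $f$ is convex and of class $C^3$ on $\mathbb R^n_{k+}$.

Let $\vartheta(r)=r\ln r$ if $\gamma_2=\frac12$, and $\vartheta(r)=r^{2-2\gamma_2}/((2-2\gamma_2)(1-2\gamma_2))$ otherwise. Put

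$$h(x)=\gamma_1\sum_{i\le k}\vartheta(x_i)+\frac{\gamma_1}2\sum_{i>k}x_i^2,$$

so that $\nabla^2h=\gamma_1D^{-2}$. For $x\in\mathcal P^{++}$ and $y\in\mathcal P^+$, define

$$H(x,y)=h(y)-h(x)-\nabla h(x)^T(y-x),\qquad G(x,y)=f(y)-f(x)-\nabla f(x)^T(y-x).$$

Both are nonnegative. We use the following elementary facts (cf. [11, Lemmas 10 and 11]). On bounded sets, $H(x,y)\ge c|x-y|^2$. For fixed $y$, $H(x,y)\to0$ as $x\to y$. Each sublevel set of $H(\cdot,y)$ is bounded, and on it $x_i$ is bounded away from zero whenever $i\le k$ and $y_i>0$.

**Lemma 3.** *The ODE system (1) has a unique maximal solution. A curve in $\mathcal P^{++}$ starting at $x^0$ solves (1) if and only if*

$$\Pi\big[(\nabla h(x))'+w\,(\nabla f(x))'+\nabla f(x)\big]=0.\tag{3}$$

*Along the solution,*

$$(f(x))'=-x'^T(\nabla^2h+w\nabla^2f)x'\le0.\tag{4}$$

*If $w\in C^1$ and $y\in\mathcal P^+$, then $V_y(t)=H(x(t),y)+w(t)G(x(t),y)$ satisfies*

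$$V_y'=(w'-1)\,G(x,y)-\big(f(x)-f(y)\big).\tag{5}$$

*Proof.* By [11, Lemma 5], the right-hand side of (1) is continuous in $t$ and locally Lipschitz in $x$. This gives existence and uniqueness.

For any $q$, the vector $DP_{AD}Dq$ is the only $\xi\in L$ with $\Pi(D^{-2}\xi-q)=0$. The system (1) says that $\gamma_1x'=-DP_{AD}D(\nabla f+w\nabla^2f\,x')$. It is therefore equivalent to (3) together with $x'\in L$. Taking the inner product of (3) with $x'$ gives (4), and with $x-y$ gives (5). ∎

When $k=0$, (4) bounds $\int|x'|^2dt$, so the solution exists for all $t\ge t_0$.

The next theorem combines the potential function arguments of [11] and [2] with Gronwall's inequality.

**Theorem 4.** *If $w\in C^1$ and $\int_{t_0}^\infty (w'-1)_+\,w^{-1}dt<\infty$, then $w$ is admissible.*

*Proof.* Let $y$ be optimal. By (5),
$$V_y'\le (w'-1)_+w^{-1}V_y-(f(x)-f^*).$$
So $V_y$ is bounded, and hence so is $x(t)$. Now (5) with $y=x^0$ shows that $H(x(t),x^0)$ is bounded on bounded time intervals. On such intervals the path stays in a compact subset of $\mathcal P^{++}$, so it exists on $[t_0,\infty)$.

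For optimal $y$, the function $(w'-1)_+G(x,y)$ is integrable. By (5), $V_y$ has a limit and

$$\int_{t_0}^\infty|w'-1|\,G(x,y)\,dt<\infty,\qquad\int_{t_0}^\infty(f(x)-f^*)\,dt<\infty.\tag{6}$$

By (4) and (6), every accumulation point is optimal.

Suppose first that $\int|w'-1|w^{-1}dt<\infty$. Take $y=x(T)$. Then $V_y(T)=0$ and
$$V_y'\ge-|w'-1|w^{-1}V_y-(f(x)-f^*).$$
Integrating backward gives $H(x(t),x(T))\le C\int_t^\infty(f(x)-f^*)\,d\tau$ for $t\le T$. So $x(t)$ satisfies the Cauchy criterion.

Suppose next that $\int|w'-1|w^{-1}dt=\infty$. Let $\bar y$ lie in the relative interior of the optimal set. By (6), there are $t_j\to\infty$ with $w(t_j)G(x(t_j),\bar y)\to0$. We may assume that $x(t_j)$ tends to an optimal point $y$.

Write $\bar y=\alpha y+(1-\alpha)\tilde y$ with $\tilde y$ optimal and $0<\alpha<1$. Since $G(x,\cdot)$ is affine and nonnegative on the optimal set, $G(x,y)\le G(x,\bar y)/\alpha$. Thus $V_y(t_j)\to0$. As $V_y$ has a limit, $x(t)\to y$. ∎

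## 3. Divergence for large weights

A very large weight stops the path before it reaches a solution.

**Lemma 5.** *Suppose that $\int_{t_0}^\infty dt/(1+w)<\infty$. If $\bar x\in\mathcal P^{++}\setminus\{x^0\}$ and $f(x)=\frac12|x-\bar x|^2$, then the solution of (1) stays at a positive distance from $\bar x$.*

*Proof.* By (4) the path is bounded, so $\nabla^2h\succeq cI$ along it. Then (4) gives $|x'|\le|x-\bar x|/(c+w)$. Hence $\ln|x-\bar x|$ is bounded below. ∎

The main case is

$$\sup_t\Phi(t)=\infty,\qquad\int_{t_0}^\infty\frac{dt}{1+w}=\infty.\tag{7}$$

We will build an objective that is curved only in a sequence of thin, nearly parallel slabs. To cross a slab, the path must wait until the normal component of the gradient has decayed, and this component decays no faster than about $1/\sigma$. Meanwhile, a tangential component of size $1/t$ carries the path a unit distance along the slab. When $t/\sigma$ is large, a very small tilt of the slab produces such a component.

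Fix a convex $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,-\frac23]$ and slope $1$ on $[-\frac13,\infty)$. Let $E(u)$ be a smooth field of symmetric matrices on $\mathbb R^N$, $N\ge2$, of operator norm at most $\frac1{100}$. We study

$$\big(I+E(u)+w(t)\nabla^2\varphi(u)\big)u'=-\nabla\varphi(u).\tag{8}$$

**Lemma 6.** *Assume (7). Let $\tau\ge t_0$, let $z,g\in\mathbb R^N$ with $g\neq0$, let $d\perp g$ be a unit vector, and let $0<\delta,\eta,\varepsilon\le\frac1{100}$. Then there are a unit vector $\nu$, a number $\mu\in(0,|g|]$, and a time $\tau^+\ge\tau+1$ with the following properties.*

*(i) The vector $g^+=g-\mu\nu$ satisfies $0<|g^+|\le\varepsilon$. Moreover, $|\nu-\hat g|\le\eta$ and $|\nu-\hat g^+|\le\eta$.*

*(ii) Let $u$ solve (8) with $u(\tau)=z$ and $\varphi(u)=u^Tg^++\mu\delta\,\psi(\nu^T(u-z)/\delta)$. On $[\tau,\tau^+]$, the quantity $\nu^T(u-z)$ decreases from $0$ to $-\delta$, and $|u-z|\le2$. Moreover, $|u(\tau^+)-z-d|\le\frac1{20}$.*

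*Proof.* By (7), $\sigma\to\infty$ and $\limsup t/\sigma=\infty$. So there is $T\ge\tau+1$ such that the number $q_1=\sigma(\tau)|g|/(4\sigma(T))$ satisfies

$$2q_1\le\varepsilon,\qquad \eta q_1(T-\tau)\ge1.$$

For $\beta\in[0,\eta q_1]$, put $\alpha=\arcsin(\beta/|g|)\le\eta$ and

$$\nu=\hat g\cos\alpha+d\sin\alpha,\qquad d_\beta=d\cos\alpha-\hat g\sin\alpha,\qquad q_0=|g|\cos\alpha,\qquad\mu=q_0-q_1.$$

Then $q_0\ge|g|/2>q_1$, $g=q_0\nu-\beta d_\beta$, and $g^+=q_1\nu-\beta d_\beta$. So (i) holds for every such $\beta$.

Since $\nabla\varphi$ is bounded, $u$ exists for all $t\ge\tau$. Write $u-z=y\nu+u_\perp$ with $u_\perp\perp\nu$. Then $\nabla\varphi(u)=q\nu-\beta d_\beta$, where $q$ is a nondecreasing function of $y$. It equals $q_0$ for $y\ge0$ and $q_1$ for $y\le-\delta$. We have $q'=\rho y'$ with $\rho$ nonnegative and bounded. Equation (8) becomes

$$u_\perp'-\beta d_\beta=-(Eu')_\perp,\qquad(1+w\rho)y'+q=-\nu^TEu'.\tag{9}$$

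The first equation gives $100|Eu'|\le|u'|\le|y'|+\beta+|Eu'|$. Hence

$$|Eu'|\le(|y'|+\beta)/99.\tag{10}$$

Since $\beta\le q_1\le q$, the second equation forces $y'<0$ and $(2+w\rho)|y'|\ge q_1/2$. By (7), $y$ reaches $-\delta$ at a finite time $\tau^+$. The crossing is transversal, so $\tau^+$ depends continuously on $\beta$.

From (9) and (10) we also get $wq'+q\ge|y'|-|Eu'|\ge-q_1$. Thus $\sigma\cdot(q+q_1)$ is nondecreasing, and

$$2q_1\sigma(\tau^+)\ge\sigma(\tau)|g|/2=2q_1\sigma(T).$$

So $\tau^+\ge T$. The continuous function $\beta\mapsto\beta(\tau^+-\tau)$ vanishes at $0$ and is at least $1$ at $\eta q_1$. Choose $\beta$ with $\beta(\tau^+-\tau)=1$. Integrating the first equation in (9) gives, on $[\tau,\tau^+]$,

$$|u(t)-z-\beta(t-\tau)d|\le\delta+\frac{\delta+1}{99}+\eta\le\frac1{20}.$$

This proves (ii). ∎

**Theorem 7.** *Assume (7). Let $A,b,k$ be arbitrary with $n-m\ge2$, and let $x^0\in\mathcal P^{++}$. There is a convex $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 1 for which the solution of (1) stays in a compact subset of $\mathcal P^{++}$ and has no limit.*

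*Proof.* Let $N=n-m$. Choose a matrix $B$ whose columns form a basis of $L$ with $B^T\nabla^2h(x^0)B=I$. Put $x=x^0+rBu$ and $f(x)=r^2\varphi(u)$. Then (3) becomes (8) with $I+E(u)=B^T\nabla^2h(x)B$.

For small $r>0$, the ball $|u|\le6$ is mapped into $\mathcal P^{++}$, and $E$ has norm at most $\frac1{100}$ on it. Multiply $E$ by a cutoff equal to $1$ on $|u|\le5$. It suffices to find a convex $\varphi\in C^\infty(\mathbb R^N)$ that has a minimizer and a divergent path in $|u|\le5$. The resulting $f$ extends to $\mathbb R^n$ by composition with the projection onto $\{Ax=b\}$.

Let $\delta_j=2^{-j}/100$ and $\eta_j=\delta_j/1000$. Start from $\tau_0=t_0$, $z_0=0$, and a unit vector $g_0$. Given $\tau_j,z_j,g_j$, choose a unit vector $d_j\perp g_j$ opposite to the projection of $z_j$ onto $g_j^\perp$. If that projection is zero, any unit $d_j\perp g_j$ will do.

Apply Lemma 6 with $\delta_j$, $\eta_j$, and $\varepsilon=\delta_{j+1}^{j+1}$. It yields $\nu_j,\mu_j,g_{j+1},\tau_{j+1}$ and an arc from $z_j$ to a point $z_{j+1}$. Set

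$$S_j=\sum_{i<j}\delta_i,\qquad\ell_j(u)=\nu_j^T(u-z_j)-S_j.$$

The affine functions $\ell_j$ and $\ell_{j+1}$ agree at $z_{j+1}$, and $|\nu_{j+1}-\nu_j|\le2\eta_j$. Consequently, as long as $|z_0|,\dots,|z_j|\le2$,

$$|\ell_j(u)-\ell_i(u)|\le14\sum_{l\ge i}\eta_l\le\delta_i/30\qquad(i\le j,\ |u|\le5).\tag{11}$$

In that case $|\nu_j^Tz_j|=|\ell_j(z_j)-\ell_j(0)|\le S_j+\delta_0/30$, so $|\hat g_j^Tz_j|\le\frac1{10}$. The choice of $d_j$ gives $|z_j+d_j|\le1.1$, and hence $|z_{j+1}|\le2$. By induction, (11) always holds and all arcs lie in $|u|\le4$.

Define

$$\varphi(u)=\sum_{i\ge0}\mu_i\delta_i\,\psi\big((\ell_i(u)+S_i)/\delta_i\big).$$

Since $\mu_i\le|g_i|\le\delta_i^i$, the series converges locally uniformly together with all its derivatives. So $\varphi$ is smooth, convex, and nonnegative.

On the $j$th arc we have $-S_{j+1}\le\ell_j\le-S_j$. There (11) gives

$$\ell_i+S_i<-\tfrac23\delta_i\quad(i<j),\qquad\ell_i+S_i>-\tfrac13\delta_i\quad(i>j).$$

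So on this arc the terms with $i<j$ vanish. Those with $i>j$ have zero Hessian and total gradient $\sum_{i>j}\mu_i\nu_i=g_{j+1}$. Along each arc, $\varphi$ therefore has the same gradient and Hessian as the function in Lemma 6.

The arcs thus join to form the solution of (8) on $[t_0,\infty)$. At any accumulation point every term of the series vanishes, so such a point is a minimizer. Finally, $|z_{j+1}-z_j|\ge0.95$ for all $j$. ∎

The proof uses only that $\nabla^2h$ is smooth and positive definite near $x^0$. No other barrier with this property can restore convergence.

**Theorem 8.** *Every admissible weight satisfies $\sup\Phi<\infty$. If $w\in C^1$ and $w(t)-t$ is monotone for large $t$, then $w$ is admissible if and only if $\sup\Phi<\infty$.*

*Proof.* Necessity follows from Lemma 5 and Theorem 7.

If $w'\le1$ for large $t$, then Theorem 4 applies. Suppose that $w'\ge1$ for large $t$ and $\sup\Phi<\infty$. Since $(\ln a)'=(w'-1)/w$, the function $a$ is eventually nondecreasing. If it were unbounded, then $\sigma'=1/a\to0$, and so $\Phi\to\infty$. Hence $a$ is bounded, and Theorem 4 applies again. ∎

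For example, $w=\kappa t$ with $\kappa>0$ is admissible exactly when $\kappa\le1$. For $t_0>1$ and $p>0$, the weight $t+t/(\ln t)^p$ is admissible exactly when $p>1$.

## 4. Convergence for oscillating weights

In this section $w$ is critical, with $0<a_-\le a\le a_+$. In place of Assumption 2, we require that $f$ be convex with $\nabla f$ Lipschitz on bounded subsets of $\mathcal P^+$.

A *path* is now a locally Lipschitz curve $x:[t_0,\infty)\to\mathcal P^{++}$ satisfying (3) almost everywhere. In the time $s=\ln\sigma$, equation (3) reads

$$\dot p=-a\,\dot v,\qquad\text{where }p=\Pi\nabla h(x),\quad v=e^s\,\Pi\nabla f(x).\tag{12}$$

We say that a path *does not rebound* if there is $C_0$ such that $x_i(t_2)\le C_0x_i(t_1)$ whenever $t_1\le t_2$ and $i\le k$. This holds for a bounded path if each constrained component is either bounded away from zero or eventually nonincreasing.

The seminorm $\|\cdot\|_J$ has three properties that we use repeatedly. Its square is superadditive over nonoverlapping intervals. Composition with a Lipschitz map multiplies it by at most the Lipschitz constant. Finally,

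$$\|\xi\eta\|_J\le\sup_J|\xi|\,\|\eta\|_J+\sup_J|\eta|\,\|\xi\|_J.$$

**Lemma 9.** *Suppose that (U) holds. Then there are $a_\infty\in[a_-,a_+]$ and a function $\varepsilon(S)$, tending to $0$ as $S\to\infty$, such that*

$$\Big|\int_J(a-a_\infty)\dot\xi\,ds\Big|\le\varepsilon(S)\|\xi\|_J\quad\text{for all compact }J\subset[S,\infty)\text{ and all Lipschitz }\xi.\tag{13}$$

*Moreover, $1/a$ satisfies (U), and hence also the analogue of (13).*

*Proof.* Let $\varepsilon_0(S)$ be the supremum of $\int_Ja\dot\xi$ over $J\subset[S,\infty)$ and over $\xi$ that vanish at both ends of $J$ and have $\|\xi\|_J\le1$.

Suppose that $\varepsilon_0(S)>c$ for all $S$. Take $l$ such functions on disjoint intervals, each with integral greater than $c$, extend them by zero, and add them. Each increment of the sum splits into at most two increments of the summands, so the sum has seminorm at most $\sqrt{2l}$. Then (U) gives $lc\le M\sqrt{2l}$ for all $l$, which is impossible. Hence $\varepsilon_0(S)\to0$.

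Let $\bar a(s)=\int_s^{s+1}a$. Testing with a trapezoidal function gives $|\bar a(s)-\bar a(\tau)|\le2\varepsilon_0(S)$ for $S\le s\le\tau-1$. So $\bar a$ has a limit $a_\infty$, and $|\bar a-a_\infty|\le2\varepsilon_0(S)$ on $[S,\infty)$.

Given $\xi$ on $J=[s,\tau]$, normalize $\xi(s)=0$ and continue $\xi$ linearly to the value $0$ at $\tau+1$. The extension has seminorm at most $3\|\xi\|_J$. Therefore
$$\Big|\int_Ja\dot\xi-\bar a(\tau)\xi(\tau)\Big|\le3\varepsilon_0(S)\|\xi\|_J.$$
This proves (13) with $\varepsilon=5\varepsilon_0$.

For the last claim, let $\dot\eta=\dot\xi/a$ on $J\subset[S,\infty)$. Applying (13) to $\eta$ on each interval of a partition gives $[\xi-a_\infty\eta]_J\le\varepsilon(S)\|\eta\|_J$. Thus

$$a_\infty[\eta]_J\le[\xi]_J+\varepsilon(S)\big([\eta]_J+\|\xi\|_J/a_-\big).$$

For large $S$ this yields $|\int_J\dot\xi/a|\le[\eta]_J\le C\|\xi\|_J$. On $[s_0,S]$ such a bound follows from the Cauchy–Schwarz inequality. ∎

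**Theorem 10.** *Let $w$ be critical and satisfy (U). Then every bounded path that does not rebound converges to an optimal solution. If $k=0$, every path converges to an optimal solution.*

*Proof.* Put $X_i=x_i^{1-\gamma_2}$ for $i\le k$ and $X_i=x_i$ for $i>k$. Define $Y$ from $y$ in the same way. Then $\dot p^T\dot x\asymp|\dot X|^2$. If $y_i\le C_0x_i$ for all $i\le k$, then

$$H(x,y)\asymp(x-y)^T\nabla^2h(x)(x-y)\asymp|X-Y|^2.\tag{14}$$

Indeed, for $i\le k$ the $i$th term of each expression is $x_i^{2-2\gamma_2}$ times a continuous function of $y_i/x_i\in[0,C_0]$. Each of these functions is positive except for a double zero at $1$.

The region where (14) applies is convex in $X$. On it, the gradient of $H(\cdot,y)$ with respect to $X$ has norm at most $C|X-Y|$. So if $y_i\le C_0x_i(s)$ for all $s\in J$ and $i\le k$, then

$$\|H(x(\cdot),y)\|_J\le C\sup_J|X-Y|\cdot\|X\|_J.\tag{15}$$

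Monotonicity of $\nabla f$ gives $(\dot v-v)^T\dot x\ge0$ almost everywhere. By (12), $-v^T\dot x\ge\dot p^T\dot x/a$. Thus $f(x(s))$ is nonincreasing, and

$$K(J):=-\int_Jv^T\dot x\,ds\ge c\int_J|\dot X|^2ds.\tag{16}$$

Let $\mu=1/a$, and let $\mu_\infty>0$ and $\varepsilon(S)$ be given by Lemma 9 for $\mu$. By (12), $\dot v^T(x-y)=-\mu\frac d{ds}H(x,y)$. So for $J=[s,\tau]\subset[S,\infty)$ and $y\in\mathcal P^+$,

$$K(J)+\Big(v^T(x-y)+\mu_\infty H(x,y)\Big)\Big|_s^\tau=-\int_J(\mu-\mu_\infty)\,dH(x,y).\tag{17}$$

First take $y=x(\tau)$. Since $f(x(\tau))\le f(x(s))$, convexity gives $v(s)^T(x(s)-x(\tau))\ge0$. Then (14), (15), and (17) imply

$$|X(\tau)-X(s)|^2\le CK(J)+C\varepsilon(S)\|X\|_J^2.$$

Sum this over a partition and add (16). The constants do not depend on $S$, so for large $S$ we obtain

$$\|X\|_J^2\le CK(J)\qquad\text{for all compact }J\subset[S,\infty).\tag{18}$$

Next let $y$ be an accumulation point of the path or, if $k=0$, an optimal solution. In both cases (15) applies and $v^T(x-y)\ge0$. For $J=[S,T]$, (17) and (18) give

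$$\|X\|_J^2\le C_S+C\varepsilon(S)\big(|X(S)-Y|+\|X\|_J\big)\|X\|_J,$$

with $C_S$ independent of $T$. For a fixed large $S$, this bounds $\|X\|_{[S,T]}$ uniformly in $T$. Hence $x(s)$ has a limit $\bar x$, and $\dot x\in L^2(ds)$.

It remains to prove that $\bar x$ is optimal. Since $\frac d{ds}\nabla f(x)\in L^2(ds)$,

$$\int_{t_0}^tw\,|(\nabla f(x))'|\,d\tau=\int_{s_0}^sa\,e^r\Big|\frac d{dr}\nabla f(x)\Big|dr=o(e^s)=o(t).$$

Integrating (3) therefore gives $p/t\to-\Pi\nabla f(\bar x)$. For $y\in\mathcal P^+$ we have $p^T(y-x)\le h(y)-h(x)$, and the right-hand side is bounded. Dividing by $t$ and passing to the limit gives $\nabla f(\bar x)^T(y-\bar x)\ge0$. ∎

For the converse we need an extension theorem and a family of test functions.

**Lemma 11** (Azagra and Mudarra [3]). *Let $\Omega\subset\mathbb R^n$, $F:\Omega\to\mathbb R$, and $g:\Omega\to\mathbb R^n$. Suppose that for some $c>0$,*

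$$F(y)-F(x)-g(x)^T(y-x)\ge c\,|g(y)-g(x)|^2\qquad\text{for all }x,y\in\Omega.$$

*Then there is a convex $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $f=F$ and $\nabla f=g$ on $\Omega$.*

Let $M(J)=\sup\{\int_Ja\dot\xi:\|\xi\|_J\le1\}$. This quantity is monotone in $J$, subadditive over adjacent intervals, and at most $a_+|J|^{1/2}$.

**Lemma 12.** *Suppose that (U) fails. For every $S\ge s_0$ there are a compact interval $J\subset[S,\infty)$ and a Lipschitz function $\xi$ on $\mathbb R$, vanishing outside $J$, such that*

$$\int a\dot\xi\,ds=-1,\qquad M(J)+\|\xi\|_J+\sup|\dot\xi|\le C.$$

*The constant $C$ depends only on $a_+$.*

*Proof.* The function $T\mapsto M([S,T])$ is continuous and unbounded, and it vanishes at $S$. Choose $T$ with $M([S,T])=4a_+$. Then choose $\eta$ with $\eta(S)=0$, $\|\eta\|_{[S,T]}\le1$, and $\int a\dot\eta\ge3a_+$.

Replace $\dot\eta$ by $0$ wherever $|\dot\eta|>4$. This changes $\eta$ by a function of total variation at most $\frac14$. Continue the new function linearly to $0$ on $[T,T+1]$. Its integral against $a$ is now at least $(3-\frac14-\frac54)a_+$. Dividing by the negative of this integral gives $\xi$, with $J=[S,T+1]$. ∎

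In the next construction the direction of the gradient is rocked back and forth by a multiple $\delta\xi$ of such a function. This advances the path around a circle by an angle of order $\delta$. Convexity can be maintained by moving inward a distance of order only $\delta^2$.

**Theorem 13.** *Let $w$ be critical and violate (U). For $n=2$ and $k=m=0$, there is a convex $f$ with Lipschitz gradient that attains its minimum and has a bounded path without a limit.*

*Proof.* By scaling $f$, we may take $\gamma_1=1$, so that (12) reads $\dot x=-a\dot v$. Below, $\varepsilon>0$ is a small parameter, and constants depend only on $a_\pm$ and $s_0$.

*Step 1: the curve.* For $j\ge1$, take $\xi_j$ from Lemma 12. Let $\chi_j$ rise linearly from $0$ to $1$ on the unit interval that follows the interval of $\xi_j$, and let it be constant on either side. Call the union of these two intervals $J_j=[s_j,s_j^+]$, and put $I_j=[s_j-1,s_j^++1]$. We arrange that the $I_j$ are disjoint, in increasing order, and contained in $(s_0,\infty)$. Then $M(I_j)\le C$.

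Let $\zeta_j=|\dot\xi_j|+\dot\chi_j$, and let $\zeta_j^*$ be its uncentered Hardy–Littlewood maximal function. Define

$$\omega_j(r)=\|\xi_j\|^2_{(-\infty,r]}+\|\chi_j\|^2_{(-\infty,r]},$$

$$q_j(r)=\mathbf 1_{I_j}(r)\big(\zeta_j^*(r)^2+\omega_j(r+1)-\omega_j(r-1)\big)+\mathbf 1_{I_j\setminus J_j}(r).$$

The maximal operator is bounded on $L^2$ and on $L^\infty$. Hence $0\le q_j\le C$ and $\int q_j\le C$. Put $\delta_j=\varepsilon/j$, and define $R$ by

$$R(s_0)=1,\qquad\dot R=\varepsilon e^{-s}+\varepsilon^{-1}\sum_j\delta_j^2q_j.$$

Then $\dot R$, $R-1$, and $\|R\|_J$ for any $J$ are at most $C\varepsilon$. With numbers $\phi_j\in[0,3\delta_j]$ to be chosen, set

$$\theta=\sum_j(\delta_j\xi_j+\phi_j\chi_j),\quad\nu=(\cos\theta,\sin\theta),\quad v=R\nu,\quad x(s)=(2,0)-\int_{s_0}^sa\dot v\,dr.$$

Let $P=\nu^Tx$, $Q=(-\sin\theta,\cos\theta)^Tx$, and $W(s)=P(s)+\int_{s_0}^sa\dot R$. Between the intervals $J_j$, the functions $\theta$, $Q$, and $W$ are constant. For $s,\tau$ in either order, define

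$$Z(s,\tau)=\nu(s)^T\big(x(s)-x(\tau)\big)-\int_s^\tau a\dot R\,dr=-\int_s^\tau a\,d\big[R\,(1-\cos(\theta-\theta(s)))\big].$$

Let $J$ be the interval with endpoints $s$ and $\tau$. If $J\subset I_j$, we can estimate the last integral either by using $M(I_j)\le C$ or by using $a\le a_+$. This gives

$$|Z|\le C\|\theta\|_J^2\le C\delta_j^2\big(\|\xi_j\|_J^2+\|\chi_j\|_J^2\big),\qquad|Z|\le C\delta_j^2\Big(\int_J\zeta_j\Big)^2.\tag{19}$$

*Step 2: the choice of $\phi_j$.* Suppose that $Q(s_j)=0$ and $P_j:=P(s_j)\in[1,3]$. This holds for $j=1$. For $r\in J_j$ we have

$$W(r)-W(s_j)=Z(r,s_j)-P_j\big(1-\cos(\theta(r)-\theta(s_j))\big),$$

$$Q(r)=-P_j\sin(\theta(r)-\theta(s_j))-\int_{s_j}^ra\,d\big[R\sin(\theta-\theta(r))\big].$$

Therefore

$$|W(r)-W(s_j)|\le C\delta_j^2,\qquad|Q(r)|\le C\delta_j\qquad(r\in J_j).\tag{20}$$

Also $\|R\sin(\theta-\theta(r))-\theta\|_{J_j}\le C\varepsilon\delta_j$. Since $\int a\dot\xi_j=-1$, it follows that

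$$Q(s_j^+)=\delta_j-\Big(P_j+\int a\dot\chi_j\Big)\phi_j+O(\varepsilon\delta_j).$$

For small $\varepsilon$, this is positive at $\phi_j=0$ and negative at $\phi_j=3\delta_j$. By continuity we can choose $\phi_j$ with $Q(s_j^+)=0$, and then $\phi_j\ge c\delta_j$.

By (20), $|P-2|\le C\sum_i\delta_i^2+C\varepsilon\le1$ up to time $s_{j+1}$. So the induction continues, and $1\le P\le3$ at all times.

The curve $x$ is bounded, and $x(s_j)=P_j\nu(s_j)$. The angles $\theta(s_j)=\sum_{i<j}\phi_i$ tend to infinity in steps that tend to zero. Thus $x$ has no limit.

*Step 3: a lower bound for $Z$.* Put $\Lambda(s,\tau)=\int_J\min\{|r-s|,1\}\dot R(r)\,dr$. We claim that

$$Z(s,\tau)\ge-C\varepsilon\Lambda(s,\tau)\qquad\text{for all }s,\tau.\tag{21}$$

Suppose that $J\subset I_j$ and $0<|J|\le1$. Then $\zeta_j^*\ge|J|^{-1}\int_J\zeta_j$ on $J$. So $\varepsilon\Lambda\ge\frac12\delta_j^2(\int_J\zeta_j)^2$, and the second bound in (19) applies.

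Suppose that $J\subset I_j$ and $|J|\ge1$. Let $J'=\{r\in J:|r-s|\ge\frac12\}$. For each $r\in J$, the set $J'\cap[r-1,r+1]$ has length at least $\frac12$. By Fubini's theorem and superadditivity,

$$\varepsilon\Lambda\ge\tfrac14\delta_j^2\,|\omega_j(\tau)-\omega_j(s)|\ge\tfrac14\delta_j^2\big(\|\xi_j\|_J^2+\|\chi_j\|_J^2\big).$$

Now the first bound in (19) applies.

Suppose finally that $J$ lies in no $I_j$. If $J$ meets $J_j$, then it contains one of the two unit intervals of $I_j\setminus J_j$. Hence $\varepsilon\Lambda\ge\frac12\sum'\delta_j^2$, where the sum runs over those $j$ for which $J$ meets $J_j$. On the other hand, $|x|\le P+Q^2/2$, so (20) gives

$$Z=W(s)-W(\tau)+P(\tau)-\nu(s)^Tx(\tau)\ge-|W(s)-W(\tau)|-\tfrac12Q(\tau)^2\ge-C{\sum}'\delta_j^2.$$

This proves (21).

*Step 4: the objective.* Put $\rho=e^{-s}R$, $g=\rho\nu$, and $F(s)=\int_s^\infty a\rho\dot R\,dr$. For small $\varepsilon$ we have $-1\le\dot\rho/\rho\le-\frac12$. By the definition of $Z$,

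$$\Delta:=F(\tau)-F(s)-g(s)^T\big(x(\tau)-x(s)\big)=\Gamma+\rho(s)Z(s,\tau),$$

where $\Gamma=\int_J|\rho(s)-\rho(r)|\,a\dot R\,dr$. The bound on $\dot\rho/\rho$ gives $\Gamma\ge c\rho(s)\Lambda$. By (21), $\Delta\ge\Gamma/2$ for small $\varepsilon$.

Furthermore, $\dot R\ge\varepsilon e^{-r}\ge c\varepsilon|\dot\rho|$, and $|\dot g|\le|\dot\rho|+\rho|\dot\theta|\le C|\dot\rho|$. Hence

$$\Delta\ge c\varepsilon\,(\rho(s)-\rho(\tau))^2\ge c\varepsilon\,|g(s)-g(\tau)|^2.$$

Adding this inequality for $(s,\tau)$ and $(\tau,s)$ shows that $x$ is injective. Lemma 11 now gives a convex $f$ with Lipschitz gradient such that $\nabla f(x(s))=e^{-s}v(s)$. So $x$ satisfies (12). Since $g\to0$, its accumulation points minimize $f$. ∎

We close this section with two examples. First let $w=t/(1+\kappa\sin\ln t)$ with $0<\kappa<1$. This weight is critical, and $a$ is a nonconstant periodic function of $s$. That is incompatible with (13), as one sees by taking $\xi(s)=s$ on translates of a fixed interval. So (U) fails, however small $\kappa$ is.

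Second, any continuous $a(s)$ between two positive constants defines a critical weight, through $t=e^{s_0}+\int_{s_0}^sae^r\,dr$ and $w=ae^s$. Take

$$a(s)=2+s^{-\alpha}\sin(s^\beta),\qquad s\ge1,\quad\alpha,\beta>0.$$

The hypothesis of Theorem 4 holds only for $\alpha>\beta$. In contrast, **(U) holds if and only if $\alpha>\frac12\min\{\beta,1\}$.**

To see this, note that the $j$th oscillation has amplitude $A_j\asymp j^{-\alpha/\beta}$ and length $l_j\asymp j^{1/\beta-1}$. If $\alpha>\frac12$, then $a-2\in L^2$, and (U) follows from the Cauchy–Schwarz inequality. If $\alpha>\beta/2$, then $a$ has finite $q$-variation for some $q\in(1,2)$. Young's inequality [12] bounds $|\int_J(a-a(\min J))\,d\xi|$ by a constant times the $q$-variation of $a$ times $[\xi]_J$, and this gives (U).

Conversely, let $\xi$ rise linearly from $0$ to a height $c_j\ge0$ on the $j$th interval where $a>2$, and return linearly to $0$ on the next interval where $a<2$. Then
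$$\int a\dot\xi\ge c\sum_j c_jA_j,\qquad\|\xi\|^2\le C\sum_j c_j^2(1+1/l_j).$$
So (U) forces $\sum_j A_j^2\min\{1,l_j\}<\infty$, which is the stated condition.

## 5. The effect of the sign constraints

For weights $w\ge t$, the regularity hypothesis in Theorem 8 is unnecessary when $k=0$. The proof uses a Minty-type variable, as in [2].

**Theorem 14.** *Consider only problems with $k=0$. If $\int_{t_0}^\infty|1/t-1/w|\,dt<\infty$, then every solution of (1) converges to an optimal solution. Among weights with $w\ge t$, this condition is also necessary for that conclusion to hold for all such problems.*

*Proof.* Necessity follows from Lemma 5 and Theorem 7.

For sufficiency, scale $f$ so that $\gamma_1=1$. Let $g=\Pi\nabla f(x)$ and $z=x+tg$. By (3), $x'+wg'+g=0$, so $z'=(t-w)g'$. Since $x'^Tg'\ge0$, we have $w|g'|\le|g|$. If $x^*$ is optimal, then $g^T(x-x^*)\ge0$, so $t|g|\le|z-x^*|$. Therefore

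$$|z'|\le|1/t-1/w|\,|z-x^*|.$$

By Gronwall's inequality $z$ is bounded. So $z'$ is integrable, and $z$ has a limit $\bar z$.

The point $x(t)$ minimizes $tf+\frac12|\cdot-z(t)|^2$ on $\{Ax=b\}$. This minimizer is a nonexpansive function of $z(t)$. With $\bar z$ in place of $z(t)$, it converges to the projection of $\bar z$ onto the optimal set, by the classical property of Tikhonov regularization. Hence $x(t)$ converges to the same point. ∎

With sign constraints, brief bursts of a large weight can hold the path against a wrong face.

**Theorem 15.** *Let $\gamma_1=1$, $\gamma_2=\frac12$, $t_0=30$, $k=n=2$, and $m=0$. There are a $C^\infty$ weight $w\ge t$, equal to $t$ outside a set of finite measure, and a convex $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1, such that $\lim f(x(t))>f^*$ along some solution of (1). In particular, $\Phi$ is bounded but $w$ is not admissible.*

*Proof.* For $j\ge30$ we construct smooth convex functions $f_j$, weights $w_j$, and numbers $y_j\le1$. We require that $w_j=t$ on $[j,\infty)$, that $f_j=x_2-x_1$ on $[0,1]\times[0,y_j]$, and that the corresponding solution satisfy

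$$x_1(j)<e^{-2j},\qquad e^{-j}<x_2(j)<\min\{e^{-j/2},y_j\}.\tag{22}$$

Start with $f_{30}=x_2-x_1+2\psi(x_1-2)$, $w_{30}=t$, $y_{30}=1$, and any positive $x^0$ satisfying (22).

Given stage $j$, let $\delta=1/(8j^2)$ and $\ell(x)=x_1-\delta x_2$. Choose a smooth function $\Lambda$ supported in $(j,j+j^{-2})$ with $0\le\Lambda\le1/(2\delta)$ and $\int\Lambda=3$. Continue the curve from $x(j)$ over $[j,j+1]$ by

$$(\ln x_1)'=1-\Lambda,\qquad(\ln x_2)'=-1+\delta\Lambda.\tag{23}$$

On this interval $x_1/x_2<e^{2-j}\le\delta^2$. Hence

$$(\ell(x))'\ge\frac{\delta x_2}2-\frac{x_1}{2\delta}>0,\qquad\ell\big(x(j+\tfrac12)\big)<-\delta\,x_2(j+1).$$

Choose $y_{j+1}\in(x_2(j+1),y_j)$ with $\ell(x(j+\frac12))<-\delta y_{j+1}$. Let $\Psi$ be a smooth convex function that vanishes on $[-\delta y_{j+1},\infty)$ and has second derivative $1$ on $(-\infty,\ell(x(j+\frac12))]$. Put $W(t)=\Lambda(t)/(\ell(x(t)))'$, and for $\mu>0$ set

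$$f_{j+1}=f_j+\mu\,\Psi\circ\ell,\qquad w_{j+1}=w_j+W/\mu.$$

On $[t_0,j]$ the weight is unchanged, so the new solution tends to the old one as $\mu\to0$. On $[j,j+1]$, near the curve (23), $f_j$ is affine. There the new ODE system is

$$\big(\nabla^2h+(W+\mu t)\nabla^2(\Psi\circ\ell)\big)x'=(1,-1)^T-\mu\nabla(\Psi\circ\ell).$$

At $\mu=0$ it is solved by the curve (23), which satisfies (22) at $j+1$. By continuous dependence, the new solution does so too for small $\mu$. Also, $\Psi\circ\ell=0$ on $[0,1]\times[0,y_{j+1}]$.

We take $\mu$ so small that, in addition, the added term has $C^j$ norm at most $2^{-j}$ on $|x|\le j$, and each $\ln x_i$ changes by at most $2^{-j}$ on $[t_0,j]$.

The limits $f$ and $w$ are smooth, and $w=t$ outside a set of measure at most $\sum j^{-2}$. The function $f$ is convex, and it is coercive on the orthant because $f\ge f_{30}$. On each bounded interval the weights stabilize and the solutions converge in the open orthant. Their limit therefore solves (1) for $f$ and $w$.

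By (22), $x(j)\to0$, so $f(x(t))$ decreases to $f(0)$. Each added term vanishes near the origin, so $\nabla f(0)=(-1,1)^T$. Thus the origin is not optimal. ∎

## 6. Concluding remarks

Among $C^1$ weights with $w-t$ eventually monotone, the factor $t$ in the generalized central paths can be enlarged only so far as $\int(1/t-1/w)\,dt$ stays bounded above. Beyond that point, convergence to an optimal solution fails for $C^\infty$ objectives. For critical weights, oscillation is a second obstruction, and (U) measures it exactly for the class of paths and objectives in section 4.

Three questions are not settled here. We do not know whether (U) also ensures convergence of paths that rebound from the boundary, or excludes unbounded paths when $k>0$. The objective in Theorem 13 is only shown to have a Lipschitz gradient, so we have not proved that (U) is necessary for $C^3$ objectives. Finally, for oscillating weights with $\sup\Phi<\infty$ and $\inf\Phi=-\infty$, we have the sufficient condition of Theorem 4 but no exact criterion.
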